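# Faster Clocks Can Cost More Bits in Neuromorphic Encoding of Gauss–Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An event-based encoder that may stay silent for free would seem to have nothing to lose from a faster clock. We show that it can lose. For stable Gauss–Markov sources with full-rank noise, dividing the sampling period by $r>1$ is guaranteed not to raise the minimum bitrate if and only if $r$ is an integer. We then find the asymptotic worst case for the causal rate-distortion function, which is the bitrate per copy of a large array of independent copies of the source. Uniformly over sources, dimensions and distortions, it rises by at most a factor $1+(\pi^4/4+o(1))/\ln^2 r$ as $r\to\infty$. For irrational $r$, the constant $\pi^4/4$ is sharp.

## I. Introduction

A neuromorphic sensor transmits only when it needs to, but it can do so only when its clock ticks. Cuvelier, Ogden and Tanaka [1] model the clock by a sampling period $\tau$. At each tick, an encoder sees the full state of a continuous-time (CT) Gauss–Markov process and sends a binary string, which may be empty. They give lower bounds on the bitrate needed to track the process with a prescribed mean squared error (MSE).

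Since silence is free, one expects a faster clock to be at least as good as a slower one. The simulations in [1, Sec. V-B] sometimes show the opposite. The authors attribute this to the overhead of their quantizer, and they read the rate of a slower codec as an upper bound for a faster clock. That reading is clearly valid when one period is a multiple of the other.

We ask whether it is valid in general. Can a faster clock increase the *optimal* bitrate, and if so, by how much? It can, and the worst-case loss decays only logarithmically in the speed-up.

### A. Related work

The closest results are in [1]. Lemma 5 there shows that the causal rate-distortion function per second is never below its CT counterpart. Lemma 6 there shows, for scalar sources, that $\tau=0$ is a local minimum. Neither compares two positive periods. The semidefinite representation of this function is due to [2], and the scalar problem without a clock is treated in [3]. That the function is operationally tight in high dimension is known; see [4], [5].

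Non-monotone dependence on a sampling rate is familiar in other settings. Examples are pathological sampling in control [6], sampled channels [7], and non-causal compression of sub-Nyquist samples [8]. Arithmetic effects also arise for cyclostationary sources [9]. Our setting is different. The source is time-invariant, its whole state is observed, and at unlimited bitrate a faster clock is always better.

Three ideas in our proofs have precedents. The description of stationary causal codes by filters and additive noise is in the spirit of [10]. Our upper bound splits a signal with analytic cutoff functions, a device from the theory of Hardy spaces [11]. Our extremal sources are modeled on the finite Hilbert matrix, whose norm approaches its limit at an inverse squared logarithmic rate [12].

### B. Our contributions

All sources are stable and have full-rank noise.

1. For every non-integer $r>1$, we give a source whose minimum bitrate strictly increases when the clock becomes $r$ times faster. It is a large array of identical damped oscillators.
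2. For all sufficiently large $r$, we bound the relative increase of the causal rate-distortion function by $(\pi^4/4+o(1))/\ln^2 r$. The bound does not depend on the source, its dimension, or the distortion.
3. We show that this constant is sharp when $r$ is irrational, or rational with denominator above $\ln^{14}r$.

### C. Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the $L^2$ or $\ell^2$ norm, and $\|\cdot\|_{\rm op}$ for the operator norm. Functions of time are real. They are *causal* if they vanish on $(-\infty,0)$. The Fourier transform is $\hat k(\omega)=\int k(t)e^{-\mathrm i\omega t}dt$. The spectral density of a sequence is normalized so that its mean over a period is the covariance.

For $X,Y\succeq0$ and $t\ge1$, we use the standard inequalities

$$\det(I+X+Y)\le\det(I+X)\det(I+Y),\qquad \det(I+tX)\le\det(I+X)^t, \tag{1}$$

$$\det(I-X-Y)\le\det(I-X)\det(I-Y)\quad\text{if }X+Y\prec I. \tag{2}$$

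## II. System Model and Problem Formulation

We use the model of [1]. A *source* is a process

$$dx_t=Ax_t\,dt+B\,dw_t,\qquad x_0\sim\mathcal N(0,\Sigma_0),$$

in $\mathbb R^n$, with $A$ Hurwitz, $B$ invertible and $\Sigma_0\succ0$. At time $j\tau$, the encoder sends a possibly empty binary string that depends causally on the samples. The decoder estimates $x_t$ by its conditional mean given the strings received by time $t$. Let $\mathcal L^*(D,\tau)$ be the infimum of the long-run expected number of bits per second, subject to a long-run average MSE of at most $D$.

Put $A_t=e^{At}$ and $h(t)=A_tB$ for $t\ge0$, and let $W_t=\int_0^th\,h^\top$. The distortion at zero rate is $\|h\|^2$. For $P\succeq0$, let

$$P_+=A_\tau PA_\tau^\top+W_\tau,\qquad d_\tau(P)=\frac1\tau\int_0^\tau\operatorname{Tr}(A_tPA_t^\top+W_t)\,dt .$$

The distortion at unlimited rate is $\underline D(\tau)=d_\tau(0)$, which increases with $\tau$. For $D>\underline D(\tau)$, the causal rate-distortion function in nats per second is

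$$\mathcal R(D,\tau)=\min\Big\{\frac1{2\tau}\ln\frac{\det P_+}{\det P}\ :\ 0\prec P\preceq P_+,\ d_\tau(P)\le D\Big\}. \tag{3}$$

This is a convex program [2]. Theorem 2 of [1] states that

$$\mathcal L^*(D,\tau)\ge\frac1\tau\,\theta^{-1}\Big(\frac{\tau\mathcal R(D,\tau)}{\ln2}\Big),\qquad\theta(x)=x+(1+x)\log_2(1+x)-x\log_2x. \tag{4}$$

An array of $N$ independent copies of a source is again a source. Denote its minimum bitrate by $\mathcal L_N^*$. The following fact is essentially known [4], [5]. The Appendix proves it for the present model, which has no shared randomness.

**Proposition 1.** *For $D>\underline D(\tau)$, we have $\mathcal L_N^*(ND,\tau)/N\to\mathcal R(D,\tau)/\ln2$ as $N\to\infty$.*

We define the *worst-case penalty for a clock $r$ times faster* as

$$\Lambda(r)=\sup\frac{\mathcal R(D,\tau)}{\mathcal R(D,r\tau)} .$$

The supremum is over sources of all dimensions, all $\tau>0$, and all $D$ with $\underline D(r\tau)<D<\|h\|^2$.

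## III. Main Results

The first result identifies the speed-ups that are always safe.

**Theorem 1.** *Let $\tau>0$ and $r>1$.*

*(a) If $r$ is an integer, then $\mathcal L^*(D,\tau)\le\mathcal L^*(D,r\tau)$ for every source and every $D$, and $\Lambda(r)\le1$.*

*(b) Otherwise, there are a two-dimensional source and a distortion $D$ with $\mathcal R(D,\tau)>\mathcal R(D,r\tau)$. Hence $\Lambda(r)>1$, and $\mathcal L_N^*(ND,\tau)>\mathcal L_N^*(ND,r\tau)$ for all large $N$.*

A fast clock can reproduce each tick of a slow one to within a fraction $1/r$ of the slow period. This suggests a penalty of order $1/r$. The true worst case is much larger.

**Theorem 2.** *(a) There are absolute constants $C$ and $r_0$ such that, for all real $r\ge r_0$,*

$$\Lambda(r)\le1+\frac{\pi^4}{4\ln^2r}+C\,\frac{\ln\ln r}{\ln^3r}.$$

*(b) Let $r\to\infty$ through numbers that are irrational or have reduced denominator larger than $\ln^{14}r$. Then*

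$$\Lambda(r)=1+\frac{\pi^4+o(1)}{4\ln^2r}.$$

*The lower bound holds even among sources for which $A$ has distinct real eigenvalues.*

By Proposition 1, the penalty in part (b) is also incurred by the operational bitrate $\mathcal L^*$ of a sufficiently large array.

## IV. Derivation of the Main Results

After rescaling time, we may take the fast period to be $1$ and the slow period to be $r$.

### A. Proof of Theorem 1

For integer $r$, the fast encoder can run the slow code and stay silent at the other ticks. With Proposition 1, this proves (a).

For (b), let $\gamma>0$ and consider

$$A=\begin{pmatrix}-\gamma&10\pi\\-\pi/10&-\gamma\end{pmatrix},\qquad B=\sqrt{2\gamma}\begin{pmatrix}10&0\\0&1\end{pmatrix}. \tag{5}$$

Divide the first coordinate by $10$. The stationary covariance becomes $I$, and the MSE acquires the weight $Q=\operatorname{diag}(100,1)$. The transition matrix $T_t$ becomes $e^{-\gamma t}$ times a rotation through the angle $\pi t$.

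In these coordinates, parametrize (3) by $G=(P_+-P)/\tau\succeq0$. Since $W_t=I-T_tT_t^\top$,

$$Z:=I-P=\tau\sum_{j\ge0}T_{j\tau}GT_{j\tau}^\top,\qquad\text{distortion}=101-\operatorname{Tr}(MG), \tag{6}$$

where $M=\int_0^\infty T_t^\top QT_t\,dt$. In particular, the distortion of a given $G$ does not depend on $\tau$. The eigenvalues of $M$ are

$$m_\pm=\frac1{4\gamma}\Big(101\pm\frac{99\gamma}{\sqrt{\gamma^2+\pi^2}}\Big).$$

Let $v$ be a unit eigenvector for $m_+$, and set $D=101-m_+g$ with $g>0$ small.

*Period 1.* Here $T_1=-e^{-\gamma}I$. If $G$ has eigenvalues $g_1\ge g_2$, its rate is $\phi(g_1)+\phi(g_2)$, where

$$\phi(g)=\frac12\ln\frac{1-e^{-2\gamma}-e^{-2\gamma}g}{1-e^{-2\gamma}-g}=\frac g2+\frac{g^2}4\coth\gamma+O(g^3).$$

The function $\phi$ is increasing and convex, and feasibility forces $m_+g_1+m_-g_2\ge m_+g$. For small $g$ we have

$$2\phi'(g)\le m_+/m_- . \tag{7}$$

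Under (7), the tangent bounds at $g$ and at $0$ give

$$\phi(g_1)+\phi(g_2)\ge\phi(g)+\phi'(g)(g_1-g)+g_2/2\ge\phi(g).$$

Equality holds for $G=gvv^\top$. Thus $\mathcal R(D,1)=\phi(g)$.

*Period $r$.* Use the same $G=gvv^\top$, and expand the determinants to second order. Since $v^\top T_tv=e^{-\gamma t}\cos\pi t$,

$$\mathcal R(D,r)\le\frac g2+\frac12\operatorname{Tr}(ZG)-\frac{rg^2}4+O(g^3)=\frac g2+\frac{g^2}4\,r\sum_{j\in\mathbb Z}e^{-2\gamma r|j|}\cos^2(\pi rj)+O(g^3).$$

As $\gamma\to0$, we have $\gamma\coth\gamma\to1$. On the other hand, $\gamma r\sum_je^{-2\gamma r|j|}\cos^2(\pi rj)\to1/2$, because $r\notin\mathbb Z$. Choosing $\gamma$ small and then $g$ small gives $\mathcal R(D,r)<\mathcal R(D,1)$. Proposition 1 gives the statement for arrays. ∎

### B. Linear-Gaussian test channels

The program (3) does not involve $\Sigma_0$. From now on we take $w$ two-sided and $x_t=\int_{-\infty}^th(t-s)\,dw_s$ stationary.

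For a causal matrix function $k\in L^2$ with $n$ columns, the sequence $v_j=\sqrt\tau\int k(j\tau-s)\,dw_s$ has spectral density

$$S_\tau[k](\omega)=\sum_{i\in\mathbb Z}(\hat k\hat k^*)(\omega+2\pi i/\tau).$$

If $S_\tau[k]\preceq sI$, then for all matrices $c_j$,

$$\mathbb E\Big|\sum_jc_jv_j\Big|^2\le s\sum_j|c_j|^2. \tag{8}$$

**Lemma 1.** *Let $z_j=v_j+\xi_j$, where $\xi$ is a centered stationary Gaussian sequence, independent of $w$, with spectral density $\Xi\succeq\eta I$ for some $\eta>0$. Let $D$ be the average MSE of $\mathbb E[x_t\mid z_j,\ j\tau\le t]$. Then $D>\underline D(\tau)$ and*

$$\mathcal R(D,\tau)\le\frac1{4\pi}\int_0^{2\pi/\tau}\ln\det\big(I+\Xi^{-1}S_\tau[k]\big)\,d\omega .$$

*Proof.* Let $P=\operatorname{Cov}(x_0\mid z_{\le0})$. Causality and stationarity give $\operatorname{Cov}(x_0\mid z_{<0})=P_+\succeq P$ and $D=d_\tau(P)$. Moreover,

$$\tfrac12\ln(\det P_+/\det P)=I(x_0;z_0\mid z_{<0})\le I(w;z_0\mid z_{<0}).$$

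The right side is the difference between the entropy rates of $z$ and $\xi$. The log-determinant of a one-step prediction error equals the mean log-determinant of the spectral density [13]. So this difference is $\tau$ times the stated bound. It is finite, and hence $P\succ0$. ∎

Call $k$ *$\tau$-admissible* if $S_\tau[k]\preceq(1-\eta)I$ for some $\eta>0$. Define

$$F_\tau(k)=-\frac1{4\pi}\int_0^{2\pi/\tau}\ln\det(I-S_\tau[k])\,d\omega,\qquad(\Gamma_hk)(t)=\int_0^\infty h(t+s)k(s)^\top ds\quad(t\ge0).$$

Note that $F_\tau(k)\ge\frac12\|k\|^2$. The next lemma shows that the clock affects $\mathcal R$ only through the aliasing in $S_\tau$.

**Lemma 2.** *(a) If $k$ is $\tau$-admissible and $D=\|h\|^2-\|\Gamma_hk\|^2$, then $D>\underline D(\tau)$ and $\mathcal R(D,\tau)\le F_\tau(k)$.*

*(b) For every $D>\underline D(\tau)$, there is a bounded, exponentially decaying, $\tau$-admissible $k$ with $F_\tau(k)=\mathcal R(D,\tau)$ and $\|h\|^2-\|\Gamma_hk\|^2\le D$.*

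*Proof.* (a) Apply Lemma 1 with $\Xi=I-S_\tau[k]$. Then $z$ is white with unit covariance, and $\mathbb E[x_tz_j^\top]=\sqrt\tau\,(\Gamma_hk)(t-j\tau)$ for $j\tau\le t$. The average MSE is therefore $\|h\|^2-\|\Gamma_hk\|^2$.

(b) Let $P$ solve (3), and put $C=(P^{-1}-P_+^{-1})^{1/2}$. Observe $y_j=Cx_{j\tau}+n_j$ in unit white Gaussian noise. The steady-state Kalman filter has error covariances $P$ and $P_+$.

Its normalized innovations are $z=V^{-1/2}\Theta y$, where $V=I+CP_+C^\top$ and $\Theta$ is a monic rational filter that is stable and has a stable inverse. The part of $z$ driven by $w$ defines a bounded, exponentially decaying $k$. The part driven by the observation noise has density

$$V^{-1/2}\Theta\Theta^*V^{-1/2}=I-S_\tau[k],$$

which is bounded below. By Jensen's formula, $2\tau F_\tau(k)=\ln\det V=\ln(\det P_+/\det P)$. The MSE $d_\tau(P)$ is computed as in (a). ∎

The next lemma describes the codes that we will use on the fast clock. They have a sampled branch $(p,q)$ and an unsampled branch $(\alpha,\beta)$. The unsampled branch must have an overall delay of at least one tick, although its two factors need not be causal.

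**Lemma 3.** *Let $p,q,\alpha,\beta\in L^2$ be matrix functions such that $p*q$ and $d=\alpha*\beta$ are $n\times n$. Suppose that $p$ and $q$ are causal, that $S_1[q]\preceq sI$, and that $d\in L^2$ vanishes on $(-\infty,1)$. If $\sigma>0$ and*

$$D>\|h-p*q-d\|^2+(s+\sigma)\big(\|p\|^2+\|\alpha\|^2\big),$$

*then*

$$\mathcal R(D,1)\le\frac1{4\pi}\int_{\mathbb R}\ln\det\Big(I+\frac{\hat q^*\hat q+\hat\beta^*\hat\beta}\sigma\Big)d\omega .$$

*Proof.* Define

$$y_t=\sum_jp(t-j)\int q(j-t')\,dw_{t'}+\int d(t-t')\,dw_{t'} .$$

This depends only on the noise up to time $\lfloor t\rfloor$. At each fixed lag $t-t'$, the kernel of the first term has mean $p*q$ over $t\in[0,1)$. Split that kernel into its mean and its fluctuation, and bound the fluctuation by (8). This gives

$$\int_0^1\mathbb E|x_t-y_t|^2dt\le\|h-p*q-d\|^2+s\|p\|^2. \tag{9}$$

Let $\varphi(t)=A_t\big(\int_0^1A_{t'}^\top A_{t'}\,dt'\big)^{-1/2}$ on $[0,1]$, and $\varphi=0$ elsewhere. Its columns are orthonormal in $L^2$, so $\|\hat\varphi\|_{\rm op}\le1$. Set

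$$z_j=\int_0^1\varphi(t)^\top y_{j+t}\,dt+\xi_j .$$

This has the form required by Lemma 1, with a causal kernel $k$ given by

$$\hat k=\Phi\hat q+\hat\varphi^*\hat\alpha\hat\beta,\qquad\Phi(\omega)=\sum_{j\ge0}e^{-\mathrm ij\omega}\int_0^1\varphi(t)^\top p(t+j)\,dt .$$

Choose the noise density

$$\Xi=\eta I+\sigma\Phi\Phi^*+\sigma\sum_i(\hat\varphi^*\hat\alpha\hat\alpha^*\hat\varphi)(\omega+2\pi i).$$

By Bessel's inequality, $\mathbb E|\xi_0|^2\le n\eta+\sigma(\|p\|^2+\|\alpha\|^2)$.

On $[0,1)$, estimate $x_t$ by $\varphi(t)z_0$. The path $A_tx_0$ lies in the span of the columns of $\varphi$, and $x_t-A_tx_0$ is independent of $x_0$, $\xi$ and $y_{[0,1)}$. Projecting $y$ onto that span therefore cannot increase the MSE. So the MSE is at most the right side of (9) plus $\mathbb E|\xi_0|^2$. This is below $D$ for small $\eta$.

Finally, $U=[\Phi,\ \hat\varphi^*\hat\alpha]$ satisfies $\sigma UU^*\preceq\Xi$. Hence $\hat k^*\Xi^{-1}\hat k\preceq(\hat q^*\hat q+\hat\beta^*\hat\beta)/\sigma$. Apply Lemma 1, and use (1) to separate the terms of $S_1[k]$. ∎

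### C. Proof of Theorem 2(a)

We convert an optimal slow code into a fast one. The part of the code that would alias strongly on the fast clock goes through the unsampled branch of Lemma 3. The rest is sampled. The split has to be causal, and its cost produces the constant $\pi^4/4$.

Let $r$ be large and put

$$\epsilon=\ln^{-3}r,\qquad\rho=e^{-1/(\epsilon^3r)},\qquad\ell(\zeta)=\ln\frac{1+\zeta}{1-\zeta},\qquad\kappa=\frac\pi{2\ell(\rho)},\qquad\mu=\cosh\pi\kappa .$$

Since $\ell(\rho)=\ln r-9\ln\ln r+O(1)$,

$$\mu^2=1+\frac{\pi^4}{4\ln^2r}+O\Big(\frac{\ln\ln r}{\ln^3r}\Big). \tag{10}$$

All implied constants, and the meaning of "large $r$", are absolute.

**Step 1: the slow code.** Fix a source and $D\in(\underline D(r),\|h\|^2)$. Take $k$ from Lemma 2(b) at period $r$, and write

$$F=\mathcal R(D,r),\qquad c=\Gamma_hk,\qquad u=(I-\hat k\hat k^*)^{1/2},$$

$$\Delta=\|c\|^2-\|c*k\|^2=\frac1{2\pi}\int|\hat cu|^2\,d\omega>0 .$$

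Since $\langle h,c*k\rangle=\|c\|^2$,

$$\|h-c*k\|^2+\Delta=\|h\|^2-\|c\|^2\le D. \tag{11}$$

Inequality (2) and admissibility give, respectively,

$$\frac1{4\pi}\int_{\mathbb R}\ln\det u^{-2}\,d\omega\le F,\qquad\int kk^\top dt\preceq\frac Ir . \tag{12}$$

We also claim that

$$\int_0^1\!\!\int_0^1|c(t)k(s)|^2\,dt\,ds\le\frac{2\Delta}r . \tag{13}$$

To see this, let $K(t,y)=r\sum_jc(t-jr)k(jr-t+y)$, and take $t$ uniform on $[0,r)$. The mean of $K(t,y)$ is $(c*k)(y)$. By (8), its mean square integrates over $y$ to at most $\|c\|^2$. So its variance integrates to at most $\Delta$.

For $y\le2$, the kernel equals $rc(t)k(y-t)$ and vanishes unless $t\le y$. This event has probability at most $1/2$. By Cauchy–Schwarz, the variance is then at least half of the mean square. Integrating over $y\le2$ proves (13).

**Step 2: a causal cutoff.** Define

$$\Omega(\omega)=I+\frac1\epsilon\sum_i(u^{-2}-I)(\omega+2\pi i).$$

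This function is bounded, because $u$ is bounded below and $k$ decays exponentially. It satisfies $u^{-2}\preceq\Omega$ and $S_1[k]\preceq\epsilon\Omega$.

By matrix spectral factorization [13], there are unique outer functions $\psi_L,\psi_R$ on the unit disc, positive definite at $0$, whose boundary values at $\zeta=e^{-\mathrm i\omega}$ satisfy

$$\psi_L\psi_L^*=\psi_R^*\psi_R=\Omega^{-1}.$$

They are contractions. Their Taylor coefficients are real, by uniqueness. The two bounds on $\Omega$ give

$$\|u^{-1}\psi_L\|_{\rm op}\le1,\qquad\psi_RS_1[k]\psi_R^*\preceq\epsilon I. \tag{14}$$

By outerness, (1) and (12),

$$-\ln\det\psi_L(0)=-\ln\det\psi_R(0)=\frac1{4\pi}\int_0^{2\pi}\ln\det\Omega\,d\omega\le\frac F\epsilon .$$

So each of $\psi_L(0)$ and $\psi_R(0)$ has at most $3\epsilon^2rF$ eigenvalues below $\rho^{1/3}$. Let $\Pi$ be the orthogonal projection onto the intersection of their spectral subspaces for $[\rho^{1/3},1]$. Then

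$$\operatorname{rank}(I-\Pi)\le6\epsilon^2rF. \tag{15}$$

Set

$$V=\rho\,\psi_L(0)^{-1}\,\Pi\,\psi_R(0)^{-1},\qquad\psi=\psi_LV\psi_R .$$

Then $\|V\|_{\rm op}\le\rho^{1/3}$ and $\psi(0)=\rho\Pi$. By (14), both $\psi$ and $\tilde\psi=u^{-1}\psi u$ are strict contractions.

**Step 3: splitting the code.** Let

$$a(\zeta)=\sin\kappa\ell(\zeta),\qquad b(\zeta)=\cos\kappa\ell(\zeta).$$

Then $a^2+b^2=1$, $a(0)=0$ and $a(\rho)=1$. On the disc, $|\operatorname{Im}\ell|<\pi/2$, so

$$|a|^2+|b|^2=\cosh(2\kappa\operatorname{Im}\ell)\le\mu .$$

Von Neumann's inequality states that $\|f(T)\|_{\rm op}\le\sup_{|\zeta|<1}\|f(\zeta)\|_{\rm op}$ for a strict contraction $T$ and a bounded analytic matrix function $f$ [14]. Hence both the row and the column formed by $a(\tilde\psi)$ and $b(\tilde\psi)$ have norm at most $\sqrt\mu$. Applying the same inequality to $a_1(\zeta)=a(\zeta)/\zeta$ gives

$$a(\psi)=\psi_LY\psi_R,\qquad Y=Va_1(\psi_R\psi_LV),\qquad\|Y\|_{\rm op}\le\sqrt\mu . \tag{16}$$

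Define

$$\hat p_1=\hat c\,a(\psi),\qquad\hat q_1=a(\psi)\hat k,\qquad\hat\alpha_1=\hat c\,b(\psi)u,\qquad\hat\beta_1=u^{-1}b(\psi)\hat k .$$

Then $p_1*q_1+\alpha_1*\beta_1=c*k$. The functions $p_1$ and $q_1$ are causal. Since $a(\psi(0))=\Pi$, they equal $c\Pi$ and $\Pi k$ on $[0,1)$.

We need three estimates. First, (14) and (16) give

$$S_1[q_1]\preceq\mu\epsilon I. \tag{17}$$

Second, the identity $I=u^2+\hat k\hat k^*$ gives

$$|\hat p_1|^2+|\hat\alpha_1|^2=\big|\hat cu\,[a(\tilde\psi),\,b(\tilde\psi)]\big|^2+\big|\hat cu\,(u^{-1}\psi_L)Y\psi_R\hat k\big|^2 .$$

Therefore

$$\|p_1\|^2+\|\alpha_1\|^2\le\mu(1+\epsilon)\Delta\le2\Delta. \tag{18}$$

Third, $\hat q_1=u\,a(\tilde\psi)u^{-1}\hat k$ and $\hat\beta_1=b(\tilde\psi)u^{-1}\hat k$. Since $u\preceq I$,

$$\hat q_1^*\hat q_1+\hat\beta_1^*\hat\beta_1\preceq\mu\,\hat k^*u^{-2}\hat k. \tag{19}$$

**Step 4: a low-rank correction.** The branch $\alpha_1*\beta_1$ need not vanish on $[0,1)$, because $\Pi$ may differ from $I$. Consider the kernel

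$$E(t,s)=c(t)(I-\Pi)k(s),\qquad(t,s)\in[0,1]^2 .$$

By (13), (12) and (18),

$$\|E\|\le\sqrt{2\Delta/r}+\|p_1\|/\sqrt r\le\sqrt{8\Delta/r}.$$

As an integral operator, $E$ has rank at most the bound in (15). Its singular value decomposition gives $E(t,s)=p_2(t)q_2(s)$, with both factors supported on $[0,1]$ and normalized by $\int q_2q_2^\top=(\epsilon r)^{-1}I$. Thus

$$\|p_2\|^2\le8\epsilon\Delta,\qquad\|q_2\|^2\le6\epsilon F,\qquad S_1[q_2]=(\epsilon r)^{-1}I. \tag{20}$$

If $E=0$, omit these factors. Now take

$$p=[p_1,\ p_2],\qquad q=\begin{bmatrix}q_1\\q_2\end{bmatrix},\qquad\alpha=[\alpha_1,\ -p_2],\qquad\beta=\begin{bmatrix}\beta_1\\q_2\end{bmatrix}.$$

We still have $p*q+\alpha*\beta=c*k$. Also $p(t)q(s)=c(t)k(s)$ on $[0,1)^2$, so $\alpha*\beta$ vanishes on $(-\infty,1)$. By (17), (18) and (20),

$$S_1[q]\preceq3\epsilon I,\qquad\|p\|^2+\|\alpha\|^2\le(\mu+18\epsilon)\Delta .$$

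By (11), Lemma 3 applies with $s=3\epsilon$ and $\sigma=(\mu+19\epsilon)^{-1}-3\epsilon$. Note that $\det(I+\hat k^*u^{-2}\hat k)=\det u^{-2}$. Then (19), (1), (12) and (20) give

$$\mathcal R(D,1)\le\frac\mu\sigma F+\frac1\sigma\|q_2\|^2\le\big(\mu^2+O(\epsilon)\big)F .$$

With (10), this proves Theorem 2(a). ∎

### D. Proof of Theorem 2(b)

The extremal impulse response is a train of narrow pulses at unit spacing. We choose the pulse heights so that the best low-rate code needs two things: the newest noise, and a long coherent memory. On the fast clock, successive long memories overlap, which limits their strength. On the slow clock, they do not overlap.

Let $L$ be large and put $\rho=\tanh(L/2)$. Define unit vectors $e_s\in\ell^2(\mathbb N_0)$ and a function $\chi$ by

$$e_s(j)=\operatorname{sech}(s/2)\tanh^j(s/2),\qquad\chi(s)=\frac1{2\pi}\operatorname{sech}\frac s2 .$$

Then $\langle e_s,e_t\rangle=2\pi\chi(s-t)$, and $\chi$ is a probability density with variance $\pi^2$. Put $m(s)=\int_0^L\chi(s-t)\,dt$, which lies in $[\frac13,1]$ for $s\in[0,L]$. For a weight $\nu$ on $[0,L]$, let

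$$H[\nu]=\int_0^L\nu(s)\,e_se_s^\top\,\frac{ds}{2\pi m(s)} .$$

The matrix $H=H[1]$ is a Hankel matrix $(h_{i+j})_{i,j\ge0}$ with exponentially decaying entries. Its shift $H'=(h_{i+j+1})$ equals $H[\tanh(s/2)]$.

**Lemma 4.** *There is $\lambda=1-(\pi^4/8+o(1))/L^2$, as $L\to\infty$, such that*

$$\|H'f\|\le\lambda\|f\|,\qquad\|Hf\|\le\lambda\|f\|+|\langle f,e_L\rangle|\qquad\text{for all }f\in\ell^2 .$$

*Moreover, some unit vector $v$ supported on $0\le j<\lceil Le^L\rceil$ satisfies $\|Hv\|\ge1-Le^{-L}$.*

*Proof.* Passing to the Gram operator, we have $\|H[\nu]\|_{\rm op}\le\lambda$ provided that all functions $f$ on $[0,L]$ satisfy

$$\iint\chi(s-t)f(s)f(t)\,ds\,dt\le\lambda\int\frac{mf^2}\nu . \tag{21}$$

The left side equals $\int mf^2-\mathcal E(f)$, where

$$\mathcal E(f)=\int_0^L\chi(y)\int_0^{L-y}\big(f(s+y)-f(s)\big)^2ds\,dy .$$

In particular, $\|H\|_{\rm op}\le1$.

The discrete Wirtinger inequality [15] states that, if $f_0=0$, then

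$$\sum_{i=1}^J(f_i-f_{i-1})^2\ge4\sin^2\Big(\frac\pi{4J+2}\Big)\sum_{i=1}^Jf_i^2 .$$

Fix $y_0>0$ and let $J_0=\lceil e^{y_0}\rceil$. For $0\le s<y\le y_0$, consider the values $f(s),f(s+y),\dots$ at points of $[0,L]$. Precede them by a linear ramp of $J_0$ steps from $0$ to $f(s)$. The ramp contributes $f(s)^2/J_0\le e^{-s}f(s)^2$ to the left side, and $J\le L/y+J_0$.

Integrate over $s\in[0,y)$, and then against $\chi(y)\,dy$ on $[0,y_0]$. This gives

$$\mathcal E(f)+\frac12\int e^{-s}f^2\ge\Big(\int_0^{y_0}4\sin^2\Big(\frac\pi{4L/y+4J_0+2}\Big)\chi(y)\,dy\Big)\int f^2 .$$

As $L\to\infty$, the coefficient on the right, multiplied by $L^2$, tends to $\frac{\pi^2}4\int_0^{y_0}y^2\chi(y)\,dy$. This tends to $\pi^4/8$ as $y_0\to\infty$. So the inequality holds with a coefficient $1-\lambda$ of the stated size.

For large $L$, we have $\lambda m(s)(\coth(s/2)-1)\ge\frac12e^{-s}$. Hence

$$\lambda\int m\coth(s/2)f^2\ge\int mf^2-(1-\lambda)\int f^2+\frac12\int e^{-s}f^2\ge\int mf^2-\mathcal E(f).$$

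This is (21) for $\nu=\tanh(s/2)$, so $\|H'\|_{\rm op}\le\lambda$. The reflection $s\mapsto L-s$ gives the same bound for $H''=H[\tanh((L-s)/2)]$.

Now let $f\in\ell^2$ be orthogonal to $e_L$. Its generating function vanishes at $\rho$, so it equals $\frac{\rho-\zeta}{1-\rho\zeta}$ times the generating function of some $\tilde f$ with $\|\tilde f\|=\|f\|$. Then

$$\langle f,e_s\rangle=\tanh\big((L-s)/2\big)\langle\tilde f,e_s\rangle,$$

which means that $Hf=H''\tilde f$. Splitting a general $f$ along $e_L$ gives the second inequality.

Finally, the vector $\int_0^Le_t\,dt$ is fixed by $H$ and has norm at least $1$. Its entries with $j\ge Le^L$ have norm at most $Le^{-L}$, because $1-\rho\ge e^{-L}$. Truncate and normalize it to obtain $v$. ∎

**The source.** Let $r$ be large and as in Theorem 2(b). Put

$$\epsilon=\ln^{-3}r,\qquad g=\epsilon/r,\qquad L=\ln(r/\epsilon^4)\sim\ln r .$$

Then $\lceil Le^L\rceil\le r\ln^{14}r$. By the hypothesis on $r$, we can choose $\delta\in(0,\frac12)$ with

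$$\operatorname{dist}(jr,\mathbb Z)>\delta\qquad\text{for }1\le j\le\ln^{14}r. \tag{22}$$

Define the scalar pulse train

$$h^\circ=\frac1{\epsilon\delta}\sum_{j\ge0}h_j\,\mathbb 1_{[j+\delta-\epsilon\delta,\ j+\delta]} .$$

By the Weierstrass theorem, sums $\sum_{i=1}^n\gamma_ie^{-it}$ with real coefficients are dense in $L^1(0,\infty)$. Such a sum, multiplied by the matrix unit $E_{11}$, has the form $Ue^{A_0t}U'$ with $A_0=-\operatorname{diag}(1,\dots,n)$. Perturb $U$ and $U'$ to be invertible, and set $A=UA_0U^{-1}$ and $B=UU'$. This gives a source with distinct real eigenvalues and

$$\int_0^\infty\|h-h^\circ E_{11}\|_{\rm op}\,dt\le\epsilon .$$

By Young's inequality, for every causal $k\in L^2$,

$$\|\Gamma_hk-\Gamma_{h^\circ E_{11}}k\|\le\epsilon\|k\|. \tag{23}$$

The operator $\Gamma_{h^\circ E_{11}}$ acts entrywise on the first column of $k$. For a scalar causal $k$, define

$$\bar k(t)=\frac1{\epsilon\delta}\int_{t-\epsilon\delta}^tk,\qquad\bar k_\vartheta=\big(\bar k(j+\vartheta)\big)_{j\ge0}\quad(0\le\vartheta<1).$$

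Then $\|\bar k\|\le\|k\|$ and $(\Gamma_{h^\circ}k)(t)=\sum_jh_j\bar k(j+\delta-t)$. Substitute $t=i+\delta-\vartheta$ for $\vartheta<\delta$, and $t=i+1+\delta-\vartheta$ for $\vartheta>\delta$. This gives

$$\|\Gamma_{h^\circ}k\|^2=\int_0^\delta\|H\bar k_\vartheta\|^2d\vartheta+\int_\delta^1\|H'\bar k_\vartheta\|^2d\vartheta. \tag{24}$$

**The slow clock.** With $v$ from Lemma 4, let $k^\circ$ be the row whose first entry is

$$\sqrt{\frac g{(1-\epsilon)\delta}}\ \sum_jv_j\,\mathbb 1_{[j,\ j+(1-\epsilon)\delta]}$$

and whose other entries vanish. By (22), its translates by multiples of $r$ have disjoint supports. Thus $S_r[k^\circ]=rg=\epsilon$, and

$$F_r(k^\circ)=-\frac1{2r}\ln(1-\epsilon)=\frac g2\big(1+O(\epsilon)\big). \tag{25}$$

For its first entry, $\bar k_\vartheta=\sqrt g\,f(\vartheta)\,v$, where $f$ is supported on $[0,\delta]$ and has integral $\sqrt{(1-\epsilon)\delta}$. By Cauchy–Schwarz, $\int f^2\ge1-\epsilon$. So (23), (24) and Lemma 4 give

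$$\|\Gamma_hk^\circ\|\ge\big(1-O(\epsilon)\big)\sqrt g. \tag{26}$$

Set $D=\|h\|^2-\|\Gamma_hk^\circ\|^2$. By Lemma 2(a), $\underline D(r)<D<\|h\|^2$ and $\mathcal R(D,r)\le F_r(k^\circ)$.

**The fast clock.** Let $k$ be given by Lemma 2(b) at period $1$ and distortion $D$. Let $k^{(1)},k^{(2)},\dots$ be the entries of its first column. Since $S_1[k]\preceq I$, their integer translates have Gram matrix at most $I$. Hence every $\xi\in L^2(\mathbb R)$ satisfies

$$\sum_i\sum_{j\ge0}\Big|\int_0^\infty k^{(i)}(t)\,\xi(t+j)\,dt\Big|^2\le\|\xi\|^2 .$$

For $\vartheta\in(0,\delta)$, take

$$\xi=\frac1{\epsilon\delta}\sum_{j\ge0}e_L(j)\,\mathbb 1_{[j+\vartheta-\epsilon\delta,\ j+\vartheta]} .$$

Then $\|\xi\|^2=1/(\epsilon\delta)$, and $\xi(t+j)=\rho^j\xi(t)$ for $t\ge0$. Also $\int k^{(i)}\xi=\langle\bar k^{(i)}_\vartheta,e_L\rangle$. Summing the geometric series and integrating over $\vartheta$ gives

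$$\int_0^\delta\sum_i|\langle\bar k^{(i)}_\vartheta,e_L\rangle|^2d\vartheta\le\frac{1-\rho^2}\epsilon\le\frac{4e^{-L}}\epsilon=4\epsilon^2g .$$

Combine this with (24), Lemma 4, Minkowski's inequality and (23). We obtain

$$\|\Gamma_hk\|\le(\lambda+\epsilon)\|k\|+2\epsilon\sqrt g .$$

On the other hand, $\|\Gamma_hk\|\ge\|\Gamma_hk^\circ\|$ by the choice of $D$. With (26),

$$\mathcal R(D,1)=F_1(k)\ge\frac12\|k\|^2\ge\frac g{2\lambda^2}\big(1-O(\epsilon)\big).$$

Dividing by (25) gives

$$\Lambda(r)\ge\lambda^{-2}\big(1-O(\epsilon)\big)=1+\frac{\pi^4+o(1)}{4\ln^2r}.$$

Together with part (a), this proves Theorem 2(b). ∎

## V. Numerical Example

The effect is visible without asymptotics in $r$. Take the oscillator (5) with $\gamma=\frac12\ln2$ and $g=1/15$, so that $D\approx95.62$. Condition (7) holds, because

$$2\phi'(g)=\frac{225}{182}<1.24<\frac{m_+}{m_-}.$$

The value at $\tau=1$ below is therefore exact. At half-integer periods, $T_\tau$ is a multiple of a quarter turn. For $G=gvv^\top$, the matrix $Z$ in (6) then has $v$ as an eigenvector, with eigenvalue $\tau g/(1-4^{-\tau})$. This gives the other rows.

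| $\tau$ | $\mathcal R(D,\tau)$ in nats per second |
|---|---|
| $1/2$ | $\le\ln(29/28)\approx0.03509$ |
| $1$ | $=\frac12\ln(14/13)\approx0.03705$ |
| $3/2$ | $\le\frac13\ln(69/62)\approx0.03566$ |
| $5/2$ | $\le\frac15\ln(185/154)\approx0.03668$ |

Shortening the period from $3/2$ to $1$ costs more than $3.9\%$. Even the period $5/2$ beats the period $1$. For a large array of these oscillators, the lower bound (4) at $\tau=1$ exceeds a bitrate that is achievable at $\tau=3/2$.

## VI. Discussion and Future Work

The sampling period in [1] cannot be treated purely as a limit on resolution. A rate achieved on a slow clock is guaranteed to carry over to a faster one only for integer speed-ups. For large arrays and large $r$, Theorem 2 gives the correction factor. Oscillatory modes are not needed for the loss, since the extremal sources have real spectra.

Three questions remain open.

- The upper bound is proved for $\mathcal R$ and for $r\ge r_0$. It does not cover small $r$, or the bitrate $\mathcal L^*$ of a single low-dimensional source.
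- For non-integer $r$ with a small denominator, we have shown that $\Lambda(r)>1$, but we have not determined its asymptotics.
- The dimension of the extremal sources depends on $r$, and we have not estimated it. The worst case in a fixed dimension may decay faster.

## Appendix: Proof of Proposition 1

*Converse.* For the array, the convex program (3) is invariant under permutations and sign changes of the copies. Averaging over these symmetries gives a minimizer of the form $I_N\otimes P$. The value of the program is therefore $N\mathcal R(D,\tau)$. Apply (4), and use $\theta^{-1}(y)/y\to1$ as $y\to\infty$.

*Achievability.* Let $\Sigma=W_\infty$. The encoder can form the samples of the stationary process

$$x_t+A_t(\Sigma^{1/2}\Sigma_0^{-1/2}-I)x_0 ,$$

which differs from $x_t$ by an exponentially decaying term. So we may assume that the source is stationary.

Fix $D'\in(\underline D(\tau),D)$. Let $P$ solve (3) at $D'$, and put $C=(P^{-1}-P_+^{-1})^{1/2}$. Work in blocks of $K$ ticks. At the start of each block, restart a linear Kalman filter for each copy from the prior covariance $\Sigma$.

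At each tick, stack the $N$ prediction errors, each multiplied by $C$, and quantize the result with a subtractively dithered lattice in $\mathbb R^{nN}$. By [16], there are lattices whose quantization noise has identity covariance and whose normalized second moment tends to $1/(2\pi e)$. The decoder thus receives $Cx_{j\tau}$ for each copy, in white noise of unit covariance that is independent of the source.

Let $P_{j|j-1}$ be the prediction covariance at tick $j$ of the block. Given the dither, the quantizer output has entropy at most

$$\frac N2\ln\det\big(I+CP_{j|j-1}C^\top\big)+o(N)$$

nats, and a prefix code adds at most one bit. The filter covariances converge to $P$ and $P_+$. So, for large $K$ and then large $N$, the block distortion is below $ND$. The block rate per copy is at most $\mathcal R(D',\tau)/\ln2$ plus an arbitrarily small amount.

It remains to remove the dither. Each realization of it defines a deterministic block code, with an expected length and an expected distortion. The mean of this pair lies in the convex hull of its values. Time-sharing among at most three deterministic block codes therefore attains the same averages. Finally, let $D'\uparrow D$, and use the continuity of the convex function $\mathcal R(\cdot,\tau)$. ∎
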